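# Non-Degenerate Particle Genealogies via Optimal Transport Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling makes the ancestral lines of a particle filter coalesce, so that the distant past is eventually represented by a single particle. The differentiable particle filter of Corenflos et al. (2021) replaces resampling by a transport matrix. We read the rows of this matrix as fractional ancestries and ask whether the resulting genealogy also collapses. Under a standard mixing condition it does not. With $N$ particles, the effective number of ancestors is of order $N$ at every lag, uniformly in the regularization $\epsilon\ge0$, including the sparse case $\epsilon=0$. For smooth models on a compact convex subset of $\mathbb R^d$, the genealogy estimates the smoothing marginals consistently and uniformly in time as $N\to\infty$ and $\epsilon\to0$. We also identify a sharp threshold: the individual ancestral weights converge to the exact smoothing weights if and only if $N\epsilon^{d/2}\to\infty$.

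## 1. Introduction

This section recalls the smoothing problem and the reason standard particle filters (PFs) solve it poorly. We then review the known remedies and what is known for transport-based filters, and list our results.

### 1.1 State-Space Models and Smoothing

Let $(X_t)_{t\ge1}$ be a Markov chain on a convex set $\mathcal X\subset\mathbb R^d$, with initial density $\mu$ and transition density $f(x'|x)$. The observations $y_1,y_2,\dots$ are fixed, and $g_t(x)=g(y_t|x)$ is the likelihood of $y_t$. The smoothing distribution is
$$p(x_{1:T}|y_{1:T})\propto\mu(x_1)g_1(x_1)\prod_{t=2}^Tf(x_t|x_{t-1})g_t(x_t).$$
We are interested in its marginals and in additive expectations
$$H=\mathbb E\Big[\sum_{t=1}^{T-1}h_t(X_t,X_{t+1})\,\Big|\,y_{1:T}\Big].\tag{1}$$
The score has this form, by Fisher's identity.

### 1.2 Path Degeneracy

The bootstrap PF gives particles $X_t^i$, $i\in[N]=\{1,\dots,N\}$, normalized weights $w_t^i\propto g_t(X_t^i)$. Each new particle picks one parent according to these weights and moves according to $f$. Following parents backwards from time $T$ gives an approximation of the smoothing distribution.

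Two ancestral lines that meet never separate. Under mixing conditions, a pair of lines merges on a time scale of order $N$ (Koskela et al., 2020), and all lines merge within expected time $O(N\log N)$ (Jacob et al., 2015). Low-variance resampling schemes also produce coalescing genealogies (Brown et al., 2021). As a consequence, the asymptotic variance of the estimate of (1) can grow quadratically in $T$ (Poyiadjis et al., 2011).

### 1.3 Related Work and Contributions

One remedy is to truncate the genealogy at a fixed lag (Olsson et al., 2008). Another is to replace it by backward kernels computed from $f$, which gives variance of order $T/N$ (Del Moral et al., 2010; Dubarry & Le Corff, 2013). Olsson & Westerborn (2017) showed that two backward draws per particle suffice for stability, whereas one does not.

Dau & Chopin (2023) turned this into a general stability theorem, and used coupled transitions to avoid evaluating $f$. Their framework requires the particles and the rows of the backward matrix to be conditionally i.i.d. It does not cover a transport matrix, whose rows are determined jointly and may be point masses. The idea that splitting of lines can offset their merging comes from these works. It is also familiar from two-parent pedigrees (Derrida et al., 1999).

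Reich (2013) replaced resampling by an optimal transport step, the ensemble transform (ET). Corenflos et al. (2021) used its entropic version, the differentiable ensemble transform (DET), to build a differentiable particle filter (DPF). They proved consistency of its filtering and likelihood estimates for $\epsilon=o(1/\log N)$, assuming Lipschitz transport maps; see also Chen & Li (2024). These results do not concern ancestry.

The closest earlier work is de Wiljes et al. (2020). They show by example that applying the filter's ET matrix to past *states* gives an inconsistent smoother, and they solve new transport problems on a window of states instead. We leave the past states in place and apply the filter's matrices to the *weights*.

We obtain the following results.

- The genealogy defined by the transport matrices does not degenerate. The bounds are explicit, and hold for all horizons, all $\epsilon\ge0$, and indeed every label-symmetric choice of coupling.
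- The rows of the DET matrix have mean squared Euclidean norm of order $(1+N\epsilon^{d/2})^{-1}$. No regularity of a transport map is needed.
- The genealogy gives an online estimate of (1), with error of order $\sqrt{T/N}$ plus a per-step bias governed by the variance that the DET removes.
- The ancestral weights are asymptotically exact precisely when $N\epsilon^{d/2}\to\infty$.

All proofs are in the appendices.

## 2. Genealogies via Optimal Transport

### 2.1 The Differentiable Ensemble Transform

For $\epsilon>0$, let $M_t$ minimize
$$\sum_{i,j}M_{ij}\big(|X_t^i-X_t^j|^2+\epsilon\log M_{ij}\big)$$
over nonnegative matrices satisfying
$$\sum_jM_{ij}=1,\qquad\sum_iM_{ij}=Nw_t^j.\tag{2}$$
Thus $M_t$ is $N$ times the regularized transport plan. We use two standard facts (Peyré & Cuturi, 2019, Propositions 4.3 and 4.1). First, there are positive vectors $\alpha,\beta$ such that
$$M_t(i,j)=\alpha_i\beta_j\exp(2X_t^i\cdot X_t^j/\epsilon).\tag{3}$$
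Second, as $\epsilon\downarrow0$, the matrix converges to the unregularized minimizer of largest entropy. This limit defines $M_t$ for $\epsilon=0$. When the unregularized minimizer is unique, it has at most $2N-1$ nonzero entries.

The bootstrap DPF starts from i.i.d. particles $X_1^i\sim\mu$ and iterates
$$\tilde X_t^i=\sum_jM_t(i,j)X_t^j,\qquad X_{t+1}^i\sim f(\cdot|\tilde X_t^i)\quad\text{independently over }i.\tag{4}$$

### 2.2 Ancestral Weights

We regard $M_t(i,j)$ as the share of the ancestry of $X_{t+1}^i$ that belongs to $X_t^j$. The *ancestral weights* at time $t$, seen from time $T$, form the probability row vector
$$W_{t|T}=w_TM_{T-1}M_{T-2}\cdots M_t.$$
The effective number of ancestors is $\mathrm{ESS}_{t|T}=1/\sum_j(W_{t|T}^j)^2$. For matrices with entries in $\{0,1\}$, these are the usual genealogical quantities.

Averaging the sum in (1) over all ancestral lines gives the following estimate.

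> **Algorithm 1: Smoothing with the DET matrices**
>
> 1. Sample $X_1^i\sim\mu$ and set $\tau_1^i=0$ for $i\in[N]$.
> 2. For $t=1,\dots,T-1$, compute $w_t$ and $M_t$, sample $X_{t+1}^{1:N}$ by (4), and set
> $$\tau_{t+1}^i=\sum_jM_t(i,j)\big[\tau_t^j+h_t(X_t^j,X_{t+1}^i)\big].$$
> 3. Return $\hat H=\sum_iw_T^i\tau_T^i$.

The filter is unchanged and $f$ is never evaluated. The additional work per step is one pass over the nonzero entries of $M_t$.

## 3. Theoretical Analysis

We first show that the ancestral weights stay spread out, and then determine what they approximate. The assumptions are stated in Appendix A. Assumption A.1 is the usual strong mixing condition: $f(x'|\cdot)$ varies by a factor of at most $\lambda^{1/2}$, and $g_t$ by a factor of at most $\Gamma$. Assumption A.2 asks that $\mathcal X$ be compact, $\mu$ bounded and $f$ of class $C^2$.

Throughout, $N,T\ge2$. Positive constants $c,C$ depend only on $\mathcal X,\mu,f,\lambda,\Gamma$, and never on $N,\epsilon,t,T$. We write $\|\cdot\|_p$ for the $L^p$ norm over the randomness of the algorithm.

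### 3.1 Absence of Path Degeneracy

A *coupling rule* is a measurable assignment of a nonnegative matrix satisfying (2) to each weighted particle cloud, such that relabelling the particles relabels the rows and columns in the same way. The DET is a coupling rule for every $\epsilon\ge0$. So is the version with rescaled cost used by Corenflos et al. (2021).

**Proposition 3.1.** *Suppose Assumption A.1 holds, and run (4) with any coupling rule. Let $\kappa=20\lambda^3\Gamma^2$. For all $t\le T$ and all integers $k\ge2$,*
$$\mathbb E\sum_j(W_{t|T}^j)^k\le\Big(\frac{\kappa k^2}N\Big)^{k-1}.\tag{5}$$
*In particular $\mathbb E[N/\mathrm{ESS}_{t|T}]\le4\kappa$. Moreover, for $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\max_{t\le T}\max_jW_{t|T}^j\le\frac{e\kappa\lceil\log(NT/\gamma)\rceil^2}N.\tag{6}$$

Hence no ancestor acquires a fixed fraction of the weight as long as $\log T=o(\sqrt N)$. In a standard PF, one ancestor has all the weight after $O(N\log N)$ steps.

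This is not an effect of entropic blurring. Formula (3) alone gives $W_{t|T}^j\le e^{C/\epsilon}w_t^j$ on a compact space, which is vacuous when $\epsilon=o(1/\log N)$. The mechanism lies in the constraints (2). Lines merge because the weights are unequal. But unequal weights force some column sums below one, and the entries of such a column are fractional, so lines also split. Lemma B.2 bounds the rate of merging by $O(1/N)$ times the rate of splitting.

### 3.2 Quantitative Bounds on the Transport Matrix

From now on $M_t$ is the DET matrix and $\epsilon\in[0,1]$. Two quantities, both computable during a run, control the finer behaviour:
$$q_t=\frac1N\sum_{i,j}M_t(i,j)^2,\qquad r_t=\frac1N\sum_{i,j}M_t(i,j)\,|X_t^j-\tilde X_t^i|^2.$$
The number $1/q_t$ is an effective number of parents. The number $r_t$ is the total variance of the weighted cloud minus that of the transformed cloud. Set
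$$\delta_{N,\epsilon}=\epsilon+(\log N/N)^{1/d}.$$

**Proposition 3.2.** *Under Assumptions A.1 and A.2, for every $t$:*

1. *$q_t\le C/(1+N\epsilon^{d/2})$ for every particle configuration;*
2. *$q_t\ge c/(1+N\epsilon^{d/2})$ with probability at least $3/4$;*
3. *$\|r_t\|_2\le C\delta_{N,\epsilon}$.*

### 3.3 Consistency of the Genealogical Smoother

Write $\|h\|_{\rm BL}=\sup|h|+\mathrm{Lip}(h)$.

**Proposition 3.3.** *Under Assumptions A.1 and A.2, with $a_t=\|h_t\|_{\rm BL}$,*
$$\|\hat H-H\|_2\le C\Big(\frac1N\sum_ta_t^2\Big)^{1/2}+C\Big(\frac1N+\max_t\|r_t\|_2\Big)\sum_ta_t.\tag{7}$$

For a single test function with $\|\psi\|_{\rm BL}\le1$, this gives
$$\sup_{t\le T}\Big\|\sum_jW_{t|T}^j\psi(X_t^j)-\mathbb E[\psi(X_t)|y_{1:T}]\Big\|_2\le C\big(N^{-1/2}+\delta_{N,\epsilon}\big).$$
So all smoothing marginals are estimated consistently, uniformly in $T$, along any sequence $\epsilon_N\to0$.

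When all $a_t\le1$, the first term in (7) is of order $\sqrt{T/N}$, as for backward smoothers. The second term is linear in $r_t$, although the DET averages over distances of order $\sqrt{r_t}$ and the $h_t$ are only Lipschitz. If the summands in Fisher's identity are uniformly bounded and Lipschitz, (7) applies to the score. This score estimate needs no differentiation of the transport problem and is available at $\epsilon=0$.

### 3.4 A Sharp Threshold for the Ancestral Weights

Consistency of averages does not say that individual weights are correct. The particles at time $t$ approximate $p(x_t|y_{1:t-1})$, so the exact importance weights for $p(x_t|y_{1:T})$ are
$$W_{t|T}^{*j}\propto p(y_{t:T}\mid X_t=X_t^j),\qquad\sum_jW_{t|T}^{*j}=1.$$
These are generally intractable. They are of order $1/N$, so the natural relative error is
$$\mathcal E_{t|T}=N\sum_j\big(W_{t|T}^j-W_{t|T}^{*j}\big)^2.$$

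**Proposition 3.4.** *Under Assumptions A.1 and A.2, for all $t<T$,*
$$\mathbb E\,\mathcal E_{t|T}\le\frac C{1+N\epsilon^{d/2}}+C\delta_{N,\epsilon}.\tag{8}$$
*Conversely, suppose some $\psi$ with $\|\psi\|_{\rm BL}\le1$ has expectations under $p(x_{t+1}|y_{1:T})$ and $p(x_{t+1}|y_{1:t})$ that differ by at least $\Delta>0$. Then there are $N_0$ and $\epsilon_0>0$, depending only on $\Delta$ and the model constants, such that for $N\ge N_0$ and $\epsilon\le\epsilon_0$,*
$$\mathbb E\,\mathcal E_{t|T}\ge\frac{c\,\Delta^2}{1+N\epsilon^{d/2}}.\tag{9}$$

The condition in the converse holds whenever $y_{t+1:T}$ changes the law of $X_{t+1}$. In that case, for any $\epsilon_N\to0$,
$$\mathbb E\,\mathcal E_{t|T}\to0\quad\Longleftrightarrow\quad N\epsilon_N^{d/2}\to\infty.$$
The regularization therefore has a statistical role in addition to providing differentiability. The unregularized ET has a stable genealogy, but its weights carry relative noise of order one. For $N^{-2/d}\ll\epsilon\ll1$ that noise disappears, and products of Sinkhorn matrices recover the exact smoothing weights.

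## 4. Discussion

The matrices that a DPF computes for filtering also define a genealogy that does not collapse. Its stability follows from the marginal constraints and the mixing of the model. Optimality of the transport makes it a consistent smoother, and enough entropy makes its individual weights correct.

The analysis covers the bootstrap filter with exactly solved transport problems. It uses strong mixing, and the constants can be large, particularly in high dimension. With a general proposal, the weight of a particle depends on its point of departure, and the conditioning in Appendix A.2 would have to change. We do not claim that the squared logarithm in (6) or the bound on $r_t$ is sharp. Any better bound on $r_t$ transfers directly to (7) and (8).

## A. Notation and Assumptions

### A.1 Assumptions

**Assumption A.1.** The functions $f$ and $g_t$ are positive. There are $\lambda>1$ and $\Gamma\ge1$ such that, for all $x,z,x'\in\mathcal X$ and all $t$,
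$$f(x'|x)\le\lambda^{1/2}f(x'|z),\qquad g_t(x)\le\Gamma g_t(z).$$

**Assumption A.2.** The convex set $\mathcal X$ is compact, with diameter $\mathfrak d$. Densities are taken with respect to Lebesgue measure, $\mu$ is bounded, and $f$ extends to a $C^2$ function on a neighbourhood of $\mathcal X\times\mathcal X$.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, $\operatorname{osc}=\sup-\inf$, and $\rho=1-1/\lambda$. We abbreviate $W_{t|T}$ to $W_t$, and drop the index $t$ when it is fixed. The column sums $n_j=Nw^j$ of $M$ lie in $[1/\Gamma,\Gamma]$.

We use Dobrushin's contraction in the following form. If every row of a Markov kernel $K$ dominates $\lambda^{-1}\nu$ for a fixed probability $\nu$, then $\operatorname{osc}(K\psi)\le\rho\operatorname{osc}\psi$, and $|vK|_1\le\rho|v|_1$ for every $v$ with zero sum.

### A.2 Conditioning on the Particle Clouds

Let $\pi_1,\dots,\pi_T$ be independent uniform permutations of $[N]$, independent of the algorithm. Rename $X_t^{\pi_t(i)}$ as $X_t^i$, and put $\sigma_t=\pi_t^{-1}\circ\pi_{t+1}$. None of the scalar quantities in Section 3 changes. We work with this relabelled system from now on.

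By the symmetry of the coupling rule, it evolves as follows. Given the past, draw independent $Z_t^i\sim f(\cdot|\tilde X_t^i)$ and an independent uniform permutation $\sigma_t$. Then set $X_{t+1}^b=Z_t^{\sigma_t(b)}$. The ancestral weights satisfy
$$W_t=W_{t+1}\hat K_t,\qquad\hat K_t(b,j)=M_t(\sigma_t(b),j).$$

Let $\mathcal G_t$ be generated by the relabelled particles up to time $t$, and let $\mathcal G=\mathcal G_T$. The joint density of the particles and the permutations is
$$\prod_i\mu(x_1^i)\prod_{t<T}\frac1{N!}\prod_bf\big(x_{t+1}^b\,\big|\,\tilde x_t^{\sigma_t(b)}\big).$$
Here $\tilde x_t^{1:N}$ is a function of $x_t^{1:N}$ alone. Therefore, given $\mathcal G$, the permutations $\sigma_t$ are **independent**, with
$$\mathbb P(\sigma_t=\sigma\mid\mathcal G)\propto\prod_bA_{b,\sigma(b)},\qquad A_{bi}=f(X_{t+1}^b|\tilde X_t^i).\tag{10}$$
This law is $\mathcal G_{t+1}$-measurable. Conditioning on positions is the usual route to backward kernels. The difference here is that it leaves a random permutation in place of independent parents. Laws of the form (10) also appear in Harchaoui et al. (2024).

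Define
$$B_t(b,i)=\mathbb P(\sigma_t(b)=i\mid\mathcal G),\qquad K_t=\mathbb E[\hat K_t\mid\mathcal G]=B_tM_t.$$
The matrix $B_t$ is doubly stochastic.

## B. Auxiliary Results and Proof of Proposition 3.1

### B.1 Auxiliary Results

A *Gibbs matching* between two subsets of $[N]$ of equal size is a random bijection $\sigma$ with probability proportional to $\prod_bA_{b,\sigma(b)}$. Conditioning on one edge leaves a Gibbs matching on the remaining vertices.

**Lemma B.1.** *For a Gibbs matching of size $n$, distinct $b_1,\dots,b_u$ and distinct $i_1,\dots,i_u$,*
$$\lambda^{-u}\le n(n-1)\cdots(n-u+1)\;\mathbb P\big(\sigma(b_1)=i_1,\dots,\sigma(b_u)=i_u\big)\le\lambda^u.$$

*Proof.* By Assumption A.1, composing $\sigma$ with a transposition changes its weight by a factor of at most $\lambda$. Any $u$-tuple of distinct indices is mapped to any other by a product of at most $u$ transpositions. So the probabilities of any two tuples are within a factor $\lambda^u$ of each other. They sum to one. ∎

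In particular,
$$\frac1{\lambda N}\le B_t(b,i)\le\frac\lambda N,\qquad\lambda^{-1}w_t^j\le K_t(b,j)\le\lambda w_t^j.\tag{11}$$

**Lemma B.2.** *Let $M\ge0$ satisfy (2), and put $s=N^{-1}\sum_{i,j}M_{ij}(1-M_{ij})\in[0,1]$. Then*
$$\sum_j\sum_{i\ne i'}M_{ij}M_{i'j}\le\Gamma^2Ns.$$

*Proof.* The left side equals $\sum_jn_j(n_j-1)+Ns$. Let $S=\sum_{j:n_j<1}n_j(1-n_j)$. Since $M_{ij}\le n_j$, we have $S\le Ns$. Since $\sum_jn_j=N$,
$$\sum_jn_j(n_j-1)\le\Gamma\sum_j(n_j-1)_+-S=\Gamma\sum_j(1-n_j)_+-S\le(\Gamma^2-1)S.\qquad∎$$

### B.2 Proof of Proposition 3.1

Put $D=2\lambda^2\Gamma^2k^2$ and $\theta=5\lambda D/N$. The right side of (5) is $(2\theta)^{k-1}$, so we may assume $\theta\le1/2$. Then $N\ge2k$ and $D/N\le1/(2\lambda)$.

Given the particles and permutations, run $k$ independent lines backwards. Each starts from $w_T$ and moves from time $t+1$ to time $t$ by $\hat K_t$. Let $m_t$ be the number of distinct indices they occupy at time $t$. Then
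$$\mathbb P(m_t=1)=\mathbb E\sum_j(W_t^j)^k.$$
Now condition on $\mathcal G$ only. Because the $\sigma_t$ are independent, the $k$ lines jointly form a Markov chain. We bound its transitions, writing $s$ for the quantity of Lemma B.2 at time $t$.

**Merging.** Take $u$ lines at distinct indices at time $t+1$, divided into $g\ge1$ groups of size at least two. For a group of size $v$, Lemma B.2 and $n_j\le\Gamma$ give
$$\sum_j\ \sum_{i_1,\dots,i_v\text{ distinct}}M_{i_1j}\cdots M_{i_vj}\le\Gamma^vNs.$$
Let $l=u-g$, so that $u\le2l$. By Lemma B.1, the probability that each group lands on a single index is at most
$$(2\lambda/N)^u\,\Gamma^u(Ns)^g\le s\,(4\lambda^2\Gamma^2/N)^l.\tag{12}$$

Suppose $m_{t+1}=m+l$ with $m,l\ge1$, and choose one line at each occupied index. If $m_t\le m$, the chosen lines can be partitioned into exactly $m$ groups, each landing on a single index. Such a partition is generated by $l$ pairs, so there are at most $(k^2/2)^l$ of them. Applying (12) to the groups that are not singletons, we get, from any such state,
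$$\mathbb P(m_t\le m)\le s(D/N)^l.\tag{13}$$

**Splitting.** Suppose $m_{t+1}=m<k$. Some two lines share an index $b$. By (11), they separate with probability
$$\sum_iB_t(b,i)\Big(1-\sum_jM_{ij}^2\Big)\ge s/\lambda.$$
By (12) and a union bound, the probability that some two lines at different indices merge is at most $sD/N$. If the first event occurs and the second does not, then $m_t>m$. Hence, from any such state,
$$\mathbb P(m_t>m)\ge s/(2\lambda).\tag{14}$$

**Induction.** Let $p_t(m)=\mathbb P(m_t\le m\mid\mathcal G)$. We claim that $p_t(m)\le\theta^{k-m}$ for $0\le m\le k$. The cases $m=0$ and $m=k$ are trivial. At time $T$, the same count of partitions and $w_T^j\le\Gamma/N$ give $p_T(k-l)\le(k^2\Gamma/(2N))^l\le\theta^l$.

For $t<T$ and $1\le m<k$, (13) and (14) give
$$p_t(m)\le\Big(1-\frac s{2\lambda}\Big)p_{t+1}(m)+\frac s{2\lambda}p_{t+1}(m-1)+s\sum_{l=1}^{k-m}\Big(\frac DN\Big)^lp_{t+1}(m+l).$$
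If the claim holds at time $t+1$, then
$$\frac{p_t(m)}{\theta^{k-m}}\le1-\frac{s(1-\theta)}{2\lambda}+s\sum_{l\ge1}(5\lambda)^{-l}\le1-\frac s{4\lambda}+\frac s{5\lambda-1}\le1.$$
This proves the claim, with no lower bound needed on $s$. The case $m=1$ gives (5).

Finally, Markov's inequality gives $\mathbb P(\max_jW_t^j>e\kappa k^2/N)\le Ne^{-k}$. Taking $k=\lceil\log(NT/\gamma)\rceil\ge2$ and summing over $t$ proves (6). ∎

## C. Proof of Proposition 3.2

Write $q^i=\sum_jM_{ij}^2$ and $r^i=\sum_jM_{ij}|X^j-\tilde X^i|^2$, so that $q$ and $r$ are their averages over $i$.

### C.1 Upper Bound on $q$

We group pairs of particles by their midpoints. This is Minty's change of variables, used for entropic transport costs by Carlier et al. (2023) and Eckstein & Nutz (2024).

Since $q\le1$, we may assume $\epsilon>0$. Partition $\mathcal X$ into $J\le C\epsilon^{-d/2}$ cells of diameter at most $\sqrt\epsilon$. Assign the pair $(i,j)$ to the cell containing $(X^i+X^j)/2$. If $(i,j)$ and $(k,l)$ belong to the same cell, then (3) and the inequality $x\cdot y\le|x+y|^2/4$ give
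$$\frac{M_{ij}M_{kl}}{M_{il}M_{kj}}=\exp\Big(\frac2\epsilon(X^i-X^k)\cdot(X^j-X^l)\Big)\le e^2.$$
Let $S_E$ be the sum of $M_{ij}^2$ over the pairs assigned to cell $E$. Then
$$\frac{(Nq)^2}J\le\sum_ES_E^2\le e^2\sum_{i,j,k,l}M_{ij}M_{kl}M_{il}M_{kj}=e^2\|MM^\top\|_F^2\le e^2\|M\|_{\rm op}^2\,Nq.$$
The squared operator norm is at most the largest row sum times the largest column sum, hence at most $\Gamma$. So $q\le e^2\Gamma J/N$. Together with $q\le1$, this proves part 1.

### C.2 A Bound on the Row Variances

For $\eta\in(0,1]$, tile $\mathbb R^d$ by a grid of cubes $Q$ of side $\eta$, and let $N_Q$ be the number of particles in $Q$. The next lemma rests on the fact that the gradient of a convex Lipschitz function oscillates little on most cubes; compare Carlier et al. (2025).

**Lemma C.1.** *If $z>0$ and $z\epsilon\le2\eta$, then*
$$\sum_{Q:N_Q>0}\ \max_{i:X^i\in Q}\log(1+z^2r^i)\le Cz\eta^{1-d}.$$

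*Proof.* The case $\epsilon=0$ follows by taking a limit, so let $\epsilon>0$. With $\beta$ from (3), define
$$\varphi(x)=\frac\epsilon2\log\sum_j\beta_je^{2x\cdot X^j/\epsilon},\qquad D_v\varphi(x)=\varphi(x+v)+\varphi(x-v)-2\varphi(x).$$
The function $\varphi$ is convex on $\mathbb R^d$, and its gradient takes values in $\mathcal X$.

Fix $i$ and a coordinate vector $e_l$. Draw two particles $Y,Y'$ independently from row $i$ of $M$, and let $\Lambda(z)=\log\mathbb E\,e^{z\,e_l\cdot(Y-Y')}$. By (3),
$$\Lambda(2\eta/\epsilon)=(2/\epsilon)D_{\eta e_l}\varphi(X^i).$$
The ratio $\Lambda(z)/z$ is nondecreasing, and $Y-Y'$ is symmetric. Therefore
$$\log\big(1+z^2\operatorname{Var}(e_l\cdot Y)\big)\le\Lambda(z)\le\frac z\eta D_{\eta e_l}\varphi(X^i).$$
Summing over $l$ gives
$$\log(1+z^2r^i)\le\frac z\eta\sum_lD_{\eta e_l}\varphi(X^i).\tag{15}$$

Let $x_Q$ be the centre of $Q$. Subtract from $\varphi$ its tangent plane at $x_Q$. This makes it nonnegative and leaves second differences unchanged. For $x\in Q$, the points $x\pm\eta e_l$ lie in the convex hull of the points $x_Q\pm2d\eta e_m$, $m\in[d]$. By convexity,
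$$D_{\eta e_l}\varphi(x)\le2\sum_mD_{2d\eta e_m}\varphi(x_Q).\tag{16}$$

Split the centres on a grid line parallel to $e_m$ into $2d$ progressions of step $2d\eta$. Along each progression, the nonnegative terms $D_{2d\eta e_m}\varphi(x_Q)$ telescope to at most $2d\eta\mathfrak d$. At most $C\eta^{1-d}$ such lines contain the centre of a cube meeting $\mathcal X$. So the right side of (16) sums over occupied cubes to at most $C\eta^{2-d}$. Combining this with (15) proves the lemma. ∎

### C.3 Upper Bound on $r$

Take $\eta=\max\{\epsilon,(\log N/N)^{1/d}\}$, $z=1$ and $n=N\eta^d\ge\log N$. Since $r^i\le\mathfrak d^2$, we have $r^i\le C\log(1+r^i)$. Lemma C.1 then gives
$$r\le C\eta\,\max_QN_Q/n.$$
Given the past, the particles are independent up to relabelling, with bounded densities. Hence $\mathbb Ee^{N_Q}\le e^{Cn}$. At most $CN$ cubes meet $\mathcal X$, so a union bound gives $\mathbb P(\max_QN_Q>Cn+x)\le e^{-x}$ for $x\ge0$. Thus $\|\max_QN_Q\|_2\le Cn$, which proves part 3.

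### C.4 Lower Bound on $q$

Take $\eta=\max\{\sqrt\epsilon,N^{-1/d}\}$, $z=1/\eta$ and $n=N\eta^d$. Then $1\le n\le1+N\epsilon^{d/2}$. Bounded conditional densities give $\mathbb E\sum_QN_Q^2\le N+CN^2\eta^d$. So with probability at least $3/4$,
$$\sum_QN_Q^2\le CNn.\tag{17}$$
We work on this event.

Call $i$ *good* if $\log(1+r^i/\eta^2)\le L$. By Lemma C.1, the other particles lie in at most $C\eta^{-d}/L$ cubes. By Cauchy–Schwarz and (17), there are at most $CN/\sqrt L$ of them. Fix the constant $L$ so that at least $N/2$ indices are good.

By Chebyshev's inequality, a good row puts mass at least $1/2$ within distance $C\eta$ of $\tilde X^i$. It therefore puts mass at least $c$ on some cube $Q(i)$, and $q^i\ge c^2/N_{Q(i)}$. All rows together put mass at most $\Gamma N_Q$ on $Q$, so at most $CN_Q$ good rows have $Q(i)=Q$. Hence
$$\sum_{i\text{ good}}N_{Q(i)}\le C\sum_QN_Q^2\le CNn.$$
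By Cauchy–Schwarz,
$$Nq\ge c\sum_{i\text{ good}}\frac1{N_{Q(i)}}\ge\frac{c\,(N/2)^2}{CNn}.$$
This proves part 2. ∎

## D. Auxiliary Results and Proof of Proposition 3.3

### D.1 Auxiliary Results

In this subsection we condition on $\mathcal G$. The permutation $\sigma$ has law (10) and marginals $B$.

**Lemma D.1.** *For $b\ne b'$ and $i\ne i'$,*
$$\big|\mathbb P(\sigma(b)=i,\ \sigma(b')=i')-B(b,i)B(b',i')\big|\le C/N^3.$$

*Proof.* Let $P_k=\mathbb P(\sigma(b')=i'\mid\sigma(b)=k)$. We first show that $|P_i-P_k|\le C/N^2$ for $k\notin\{i,i'\}$.

Conditioning on $\sigma(b)=i$ and on $\sigma(b)=k$ gives two Gibbs matchings of size $N-1$. Each has one *private* vertex that the other lacks, and the two private vertices are on the same side. We couple the matchings in rounds.

In round $l$ both matchings have size $N-l$. Draw the partners of the two private vertices from a maximal coupling, say that these partners are *named*, and remove the two edges. If the partners agree, the remaining vertex sets coincide, and we complete both matchings identically. Otherwise each matching again has one private vertex, namely the partner just drawn in the other matching, and we continue.

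By Lemma B.1, conditionally on the earlier rounds:

- round $l$ is followed by another with probability at most $\rho$, and round $N-1$ is never followed by another;
- round $l$ names a given vertex with probability at most $2\lambda/(N-l)\le2\lambda(l+1)/N$.

Suppose the edge $(b',i')$ belongs to exactly one of the matchings. Then it was drawn in some round, so one endpoint was named in that round and the other was private. Neither endpoint is private initially, so the private one was named in the preceding round. This event has probability at most
$$2\sum_{l\ge1}\rho^{l-1}\,\frac{2\lambda(l+1)}N\cdot\frac{2\lambda(l+2)}N\le\frac C{N^2}.$$
This bounds $|P_i-P_k|$.

Since $B(b',i')=\sum_{k\ne i'}B(b,k)P_k$ and $P_i\le\lambda/(N-1)$,
$$|P_i-B(b',i')|\le C/N^2+B(b,i')P_i\le C/N^2.$$
Multiplying by $B(b,i)\le\lambda/N$ finishes the proof. ∎

For a random vector, $\operatorname{Var}$ denotes the sum of the variances of its coordinates.

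**Lemma D.2.** *Let $W$ be a fixed probability vector. For any real array $u$,*
$$\operatorname{Var}\sum_bW^bu(b,\sigma(b))\le C|W|^2(\operatorname{osc}u)^2.\tag{18}$$
*Moreover, $\mathcal V=\operatorname{Var}\sum_bW^bM(\sigma(b),\cdot)$ satisfies*
$$\frac q\lambda\Big(|W|^2-\frac1N\Big)-\frac{C|W|^2}N\le\mathcal V\le\Big(\lambda q+\frac CN\Big)|W|^2.\tag{19}$$

*Proof.* Let $u$ be vector-valued. The variance of $\sum_bW^bu(b,\sigma(b))$ equals
$$\sum_{b,b',i,i'}W^bW^{b'}\operatorname{Cov}\big(1_{\sigma(b)=i},1_{\sigma(b')=i'}\big)\;u(b,i)\cdot u(b',i').$$
The terms with $i=i'$ sum to
$$\sum_i\operatorname{Var}_{b\sim B(\cdot,i)}\big[W^bu(b,i)\big].\tag{20}$$
For $i\ne i'$, the covariance is at most $\lambda^2/N^2$ in absolute value if $b=b'$, and at most $C/N^3$ otherwise, by Lemma D.1. Since $|W|^2\ge1/N$, these terms contribute in absolute value at most
$$\frac{C|W|^2}{N^2}\max_{b,b'}\sum_{i\ne i'}|u(b,i)\cdot u(b',i')|.\tag{21}$$

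For (18), subtract a constant so that $|u|\le\operatorname{osc}u$. Then (20) and (21) are both at most $C|W|^2(\operatorname{osc}u)^2$.

For (19), take $u(b,i)=M(i,\cdot)$. The sum in (21) is at most $\sum_jn_j^2\le\Gamma N$. Expression (20) equals $\sum_iq^i\min_x\sum_bB(b,i)(W^b-x)^2$. By (11), this is within a factor $\lambda$ of $q(|W|^2-1/N)$. ∎

### D.2 Proof of Proposition 3.3

Set $\bar a_t=\sum_s\rho^{|t-s|}a_s$. Then $\bar a_{t\pm1}\le\bar a_t/\rho$. By Young's inequality, $\sum_t\bar a_t\le C\sum_ta_t$ and $\sum_t\bar a_t^2\le C\sum_ta_t^2$.

Let $\bar\tau_t=\mathbb E[\tau_t\mid\mathcal G]$ and $\bar H=\mathbb E[\hat H\mid\mathcal G]$. We bound $\hat H-\bar H$ and $\bar H-H$ separately.

**Regularity of $\bar\tau_t$.** By conditional independence of the permutations, $\bar\tau_1=0$ and
$$\bar\tau_{t+1}^b=\sum_iB_t(b,i)u_t(b,i),\qquad u_t(b,i)=\sum_jM_t(i,j)\big[\bar\tau_t^j+h_t(X_t^j,X_{t+1}^b)\big].$$
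In particular $\bar\tau_t$ is $\mathcal G_t$-measurable. By (11), $\operatorname{osc}\bar\tau_{t+1}\le\rho\operatorname{osc}\bar\tau_t+2a_t$. Hence $\operatorname{osc}\bar\tau_t$ and $\operatorname{osc}u_t$ are at most $C\bar a_t$.

The function $\log f$ is Lipschitz. So exchanging the partners of $b$ and $b'$ changes the weight in (10) by a factor of at most $\exp(C|X_{t+1}^b-X_{t+1}^{b'}|)$. It follows that
$$\sum_i|B_t(b,i)-B_t(b',i)|\le C|X_{t+1}^b-X_{t+1}^{b'}|.$$
Also $|u_t(b,i)-u_t(b',i)|\le a_t|X_{t+1}^b-X_{t+1}^{b'}|$. Combining these bounds and shifting the time index gives
$$|\bar\tau_t^j-\bar\tau_t^l|\le C\bar a_t|X_t^j-X_t^l|.\tag{22}$$

**Controlling $\hat H-\bar H$.** Given $\mathcal G$, reveal $\sigma_{T-1},\dots,\sigma_1$ in this order. We have
$$\mathbb E[\hat H\mid\mathcal G,\sigma_{t:T-1}]=\sum_jW_t^j\bar\tau_t^j+\sum_{s\ge t}\sum_{b,j}W_{s+1}^b\hat K_s(b,j)h_s(X_s^j,X_{s+1}^b).$$
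The martingale increment on revealing $\sigma_t$ is therefore $\sum_bW_{t+1}^bu_t(b,\sigma_t(b))$ minus its conditional mean. Given $\mathcal G$, the vector $W_{t+1}$ is determined by $\sigma_{t+1:T-1}$. By (18) and Proposition 3.1,
$$\|\hat H-\bar H\|_2^2\le C\sum_t\bar a_t^2\,\mathbb E|W_{t+1}|^2\le\frac CN\sum_ta_t^2.\tag{23}$$

**Telescoping $\bar H-H$.** Starting from $G_T=1$ and $F_T=0$, define backwards in time
$$L_t=\frac{g_tG_t}{\inf(g_tG_t)},\qquad G_t(x)=\int f(x'|x)L_{t+1}(x')\,dx',$$
$$F_t(x)=\int\frac{f(x'|x)L_{t+1}(x')}{G_t(x)}\big[h_t(x,x')+F_{t+1}(x')\big]dx'.$$
Then $1\le L_t\le\Gamma\lambda^{1/2}$, $W_t^{*j}\propto L_t(X_t^j)$, and $H=\int\mu L_1F_1\big/\int\mu L_1$. The rows of the Markov kernel defining $F_t$ are within a factor $\lambda$ of one another. So $\operatorname{osc}F_t\le2a_t+\rho\operatorname{osc}F_{t+1}$, and hence $\operatorname{osc}F_t\le C\bar a_t$.

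Put
$$R_t=\sum_jW_t^{*j}\big[\bar\tau_t^j+F_t(X_t^j)\big].$$
Then $R_T=\bar H$. The variable $R_1$ is a self-normalized i.i.d. importance sampling estimate of $H$, with weights bounded above and below. So $\|R_1-H\|_2\le C\bar a_1/\sqrt N$.

Fix $t<T$ and define
$$\chi_j(x')=L_{t+1}(x')\big[\bar\tau_t^j+h_t(X_t^j,x')+F_{t+1}(x')-R_t\big].$$
Note that $|F_t(x)-F_{t+1}(x')|\le a_t+\operatorname{osc}F_{t+1}$. The oscillation bounds and (22) then give
$$|\chi_j|\le C\bar a_t,\qquad|\chi_j-\chi_l|\le C\bar a_t|X_t^j-X_t^l|.\tag{24}$$
By the recursion for $\bar\tau$, we have $R_{t+1}-R_t=U/V$, where
$$V=\frac1N\sum_iL_{t+1}(Z_t^i)\ge1,\qquad U=\mathbb E[\hat U\mid\mathcal G_{t+1}],\qquad\hat U=\frac1N\sum_{i,j}M_{ij}\chi_j(Z_t^i).$$
The variable $V$ is symmetric in the $Z_t^i$, so it is $\mathcal G_{t+1}$-measurable.

Let $\bar U,\bar V$ be the conditional means of $U,V$ given $\mathcal G_t$. Given $\mathcal G_t$, both $\hat U$ and $V$ are averages of $N$ independent bounded variables. With Jensen's inequality for $U$, this gives
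$$\|U-\bar U\|_4\le C\bar a_t/\sqrt N,\qquad\|V-\bar V\|_4\le C/\sqrt N.\tag{25}$$

**Controlling $\bar U$.** Let $\Psi_j(z)=\int f(x'|z)\chi_j(x')\,dx'$, so that $\bar U=N^{-1}\sum_{i,j}M_{ij}\Psi_j(\tilde X^i)$. By (2) and the definition of $R_t$,
$$\frac1N\sum_{i,j}M_{ij}\Psi_j(X^j)=\sum_jw^jG_t(X^j)\big[\bar\tau_t^j+F_t(X^j)-R_t\big]=0.$$
By (24), the second derivatives of $\Psi_j$ are bounded by $C\bar a_t$. Expanding $\Psi_j(X^j)$ around $\tilde X^i$ gives
$$|\bar U|\le\frac1N\sum_i\Big|\sum_jM_{ij}\nabla\Psi_j(\tilde X^i)\cdot(X^j-\tilde X^i)\Big|+C\bar a_tr_t.$$
Since $\tilde X^i$ is the mean of row $i$, the inner sum equals
$$\frac12\sum_{j,l}M_{ij}M_{il}\,(\nabla\Psi_j-\nabla\Psi_l)(\tilde X^i)\cdot(X^j-X^l).$$
By the second bound in (24), this is at most $C\bar a_tr^i$ in absolute value. Therefore
$$|\bar U|\le C\bar a_tr_t.\tag{26}$$

**Conclusion.** Write
$$R_{t+1}-R_t=\frac{U-\bar U}{\bar V}+\frac{(U-\bar U)(\bar V-V)}{V\bar V}+\frac{\bar U}V.$$
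As $t$ varies, the first terms are martingale differences for $(\mathcal G_t)$. By (25), their sum has $L^2$ norm at most $C(\sum_t\bar a_t^2/N)^{1/2}$. By (25) and (26), the other two terms have $L^2$ norms at most $C\bar a_t/N$ and $C\bar a_t\|r_t\|_2$. Summing over $t$, and adding (23) and the bound on $R_1-H$, proves (7). ∎

## E. Proof of Proposition 3.4

Let $E_t=W_t-W_t^*$, so that $\mathcal E_{t|T}=N|E_t|^2$ and $E_T=0$. We have
$$E_t=E_{t+1}K_t+\xi_t+\zeta_t,\qquad\xi_t=W_{t+1}(\hat K_t-K_t),\qquad\zeta_t=W_{t+1}^*K_t-W_t^*.\tag{27}$$
Both $\xi_t$ and $\zeta_t$ have zero sum. Write $\bar q=(1+N\epsilon^{d/2})^{-1}$, and note that $\bar q\ge1/(2N)$.

**Controlling $\xi_t$.** Apply (19) conditionally on $\mathcal G$ and $\sigma_{t+1:T-1}$. Propositions 3.1 and 3.2 give
$$\mathbb E|\xi_t|^2\le C\bar q/N.$$

**Controlling $\zeta_t$.** With $L_t$ and $G_t$ as in Appendix D.2, define vectors $x,y$ by
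$$x_j=\sum_iM_{ij}L_{t+1}(Z_t^i),\qquad y_j=n_jG_t(X_t^j).$$
Then $W_{t+1}^*\hat K_t=x/|x|_1$ and $W_t^*=y/|y|_1$. Since $|x|_1\ge N$ and $|W_t^*|\le C/\sqrt N$,
$$|W_{t+1}^*\hat K_t-W_t^*|\le\frac{|x-y|+|W_t^*|\,|x-y|_1}{|x|_1}\le\frac CN|x-y|.$$
Given $\mathcal G_t$, the variables $L_{t+1}(Z_t^i)$ are independent and bounded, with means $G_t(\tilde X_t^i)$. The function $G_t$ is $C$-Lipschitz. Therefore
$$\mathbb E\big[|x-y|^2\mid\mathcal G_t\big]\le C\sum_{i,j}M_{ij}^2+C\sum_j\Big(\sum_iM_{ij}|\tilde X_t^i-X_t^j|\Big)^2\le CN(q_t+r_t).$$
The last step uses Cauchy–Schwarz and $n_j\le\Gamma$. Since $\zeta_t=\mathbb E[W_{t+1}^*\hat K_t-W_t^*\mid\mathcal G]$, Jensen's inequality and Proposition 3.2 give
$$\mathbb E|\zeta_t|^2\le C(\bar q+\delta_{N,\epsilon})/N.$$

**Upper bound.** For $v$ with zero sum and $s>t$, (11) gives
$$|vK_{s-1}\cdots K_t|\le\lambda|w_t|\,|vK_{s-1}\cdots K_{t+1}|_1\le\lambda\sqrt{\Gamma/N}\,\rho^{s-t-1}|v|_1\le C\rho^{s-t}|v|.$$
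Iterating (27) yields $|E_t|\le C\sum_{s\ge t}\rho^{s-t}(|\xi_s|+|\zeta_s|)$. Minkowski's inequality now proves (8).

**Lower bound.** Given $\mathcal G$ and $\sigma_{t+1:T-1}$, the vector $\xi_t$ has mean zero and $E_t-\xi_t$ is fixed. By (19) and Proposition 3.1,
$$\mathbb E\,\mathcal E_{t|T}\ge N\,\mathbb E|\xi_t|^2\ge\lambda^{-1}\mathbb E\big[q_t\,(N|W_{t+1}|^2-1)\big]-C/N.\tag{28}$$
The random variable inside the last expectation is nonnegative.

Apply Proposition 3.3 twice to the functional $\psi(x_{t+1})$. The first time, use horizon $T$. The second time, use horizon $t+1$ with $g_{t+1}$ replaced by $1$, which does not change the particles $X_{t+1}^{1:N}$. By Chebyshev's inequality, for $N$ large and $\epsilon$ small, with probability at least $3/4$,
$$\Big|\sum_b\big(W_{t+1}^b-1/N\big)\psi(X_{t+1}^b)\Big|\ge\Delta/2.$$
On this event, Cauchy–Schwarz gives
$$N|W_{t+1}|^2-1=N\sum_b(W_{t+1}^b-1/N)^2\ge\Delta^2/4.$$
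By Proposition 3.2, $q_t\ge c\bar q$ with probability at least $3/4$. Both events hold with probability at least $1/2$, so (28) gives
$$\mathbb E\,\mathcal E_{t|T}\ge c\Delta^2\bar q-C/N.$$
Finally, $1/(N\bar q)=1/N+\epsilon^{d/2}$. The second term is therefore at most half the first when $N\ge N_0$ and $\epsilon\le\epsilon_0$, for suitable $N_0$ and $\epsilon_0$. This proves (9). ∎
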